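# The Exact Modulus of Strong Semismoothness of $\sqrt{AA^*}$ and Sharp Bounds for the Fischer-Burmeister Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** D. Sun and J. Sun proved that $G(A)=\sqrt{AA^*}$ is strongly semismooth. We find, at every nonzero $n\times m$ matrix $A$ with $n\le m$, the least $K$ such that $\|G(A+H)-G(A)-VH\|_F\le K\|H\|_F^2$ for all $H$ and all $V\in\partial G(A+H)$. It equals $c_{n-r+1}/\sigma$, where $r$ is the rank of $A$, $\sigma$ is its smallest positive singular value, and the explicit numbers $c_N$ increase from $2$ to $2.2160\ldots$. For the Fischer-Burmeister function of the semidefinite cone the bound improves to $2/\sigma$, which is exact at every nonzero complementary pair. The corresponding constant for the second order cone is $2\sqrt2/\sigma$ in the Euclidean norm.

**Key words.** Fischer-Burmeister function, positive polar factor, strong semismoothness, best constant

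## 1. Introduction

Let $\mathbb F$ denote the real numbers, the complex numbers or the quaternions. The quaternions will be needed for the second order cone; see [17] for their spectral theorem and singular value decomposition (SVD). For $n\le m$, let $\mathcal M_{n,m}$ be the space of $n\times m$ matrices over $\mathbb F$, and let $\mathcal S^n$ be the space of $n\times n$ Hermitian matrices. We regard both as real spaces with the Frobenius norm $\|\cdot\|_F$. For $A\neq0$, we write $\sigma(A)$ for the smallest positive singular value of $A$.

Let $F$ be a Lipschitz mapping between Euclidean spaces, with Clarke generalized Jacobian $\partial F$. It is *strongly semismooth* at $A$ if it is directionally differentiable there and $F(A+H)-F(A)-VH=O(\|H\|^2)$ as $H\to0$, uniformly in $V\in\partial F(A+H)$. This estimate underlies the quadratic convergence of the nonsmooth Newton method [11]. We call
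$$\omega(F,A):=\sup\left\{\frac{\|F(A+H)-F(A)-VH\|}{\|H\|^2}\ :\ H\ne0,\ V\in\partial F(A+H)\right\}\tag{1}$$
the (global) *modulus of strong semismoothness*. There is no restriction on the size of $H$ in (1).

We study the functions
$$G(A):=\sqrt{AA^*},\qquad \Phi(X,Y):=X+Y-\sqrt{X^2+Y^2}=X+Y-G([X\ Y]),\tag{2}$$
where $A\in\mathcal M_{n,m}$ and $X,Y\in\mathcal S^n$. The second is the Fischer-Burmeister (FB) function [8, 14] of the semidefinite cone (SDC). Its zeros are the complementary pairs, that is, the pairs with $X,Y\succeq0$ and $XY=0$.

The main theorem of Sun and Sun [13, Theorem 2.2] says that $G$ is globally Lipschitz, continuously differentiable around matrices of full row rank, and strongly semismooth everywhere. Their proof reduces $G$ to the absolute value of a symmetric matrix, treated in [12]. They deduce the strong semismoothness of the FB functions of the SDC and of the second order cone (SOC). Later work covers complex and quaternion matrices [4], general spectral operators [6], the generalized Jacobian of $\Phi$ [18], and Lipschitz continuity on Euclidean Jordan algebras [10]. These semismoothness results are local and leave the constant unspecified.

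In perturbation theory, the best Lipschitz constant $\sqrt2$ of $G$ is due to Araki and Yamagami [1], with refinements in [16]. Bhatia [2] gave second order bounds near invertible matrices, and Carlsson [3] gave a first order expansion at singular ones. The result closest in form to ours is that of Vu, Chunikhina and Raich [15]. They bound the linearization error of a different mapping, the truncated SVD, for perturbations of any size in terms of $\sigma(A)$. We know of no previous determination of (1) for the functions (2).

The purpose of this paper is to replace the estimate $O(\|H\|^2)$ of [13] by an optimal inequality. For $N\ge1$, define $c_N>0$ by
$$c_N^2:=\inf_{\ell>0}\ \frac{4N\tanh(\ell/2N)}{(1-e^{-\ell})^2}.\tag{3}$$
Then $c_1=2$, $c_2=\sqrt{128/27}=2.177\ldots$, and $c_N$ increases to $\min_{\ell>0}\sqrt{2\ell}/(1-e^{-\ell})=2.2160\ldots$. In Section 2 we prove that
$$\omega(G,A)=\frac{c_{\,n-\operatorname{rank}A+1}}{\sigma(A)}\qquad\text{for every }A\neq0.$$
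In Section 3 we use the symmetry of $X$ and $Y$ to prove $\omega(\Phi,(X,Y))\le2/\sigma([X\ Y])$ for $(X,Y)\ne0$, with equality when $X$ and $Y$ commute. We then derive the analogous result for the SOC. Sharpness always refers to the global quantity (1); we do not determine the limiting constant as $H\to0$.

## 2. The Modulus of Strong Semismoothness of $G$

By [13, Theorem 2.2] and the real representation of matrices over $\mathbb F$, the function $G$ is Lipschitz, and it is continuously differentiable on the matrices of full row rank. The following lemma lets us work only with such matrices.

**Lemma 2.1.** *Let $F$ be Lipschitz, and continuously differentiable on an open set $\Omega$ whose complement has measure zero. Then*
$$\omega(F,A)=\sup_{B\in\Omega\setminus\{A\}}\frac{\|F(B)-F(A)-F'(B)(B-A)\|}{\|B-A\|^2}.$$
*If this number is finite, then $F$ is strongly semismooth at $A$, and $\|F(A+H)-F(A)-F'(A;H)\|\le\omega(F,A)\|H\|^2$ for all $H$.*

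*Proof.* By [5, Proposition 2.6.4], the set $\partial F(A+H)H$ is the convex hull of the limits of $F'(B)H$ as $B\to A+H$ within $\Omega$. Since $F'$ is bounded, the formula follows.

For almost every $t>0$, the derivative of $t\mapsto F(A+tH)$ exists and lies in $\partial F(A+tH)H$. Hence $t\mapsto(F(A+tH)-F(A))/t$ is Lipschitz on $(0,\infty)$ with constant $\omega(F,A)\|H\|^2$. It therefore has a limit at $0$, and comparison with $t=1$ gives the last inequality. □

By homogeneity, $\omega(G,tA)=\omega(G,A)/t$ for $t>0$, so we assume that $\sigma(A)=1$. Let $B=A+H$ have full row rank, and take SVDs
$$A=\sum_{k=1}^r a_ke_kf_k^*,\qquad B=\sum_{j=1}^n b_ju_jv_j^*,\qquad a_k\ge1,\quad b_j>0 .$$
Since $G'(B)B=G(B)$, the remainder in Lemma 2.1 is the negative of the Hermitian matrix
$$R:=G(A)-G'(B)A .$$
We write $R_{ij}:=u_i^*Ru_j$ and $\theta_{ij}:=b_j/(b_i+b_j)$, and we put
$$x_{kj}:=e_k^*u_j,\qquad y_{kj}:=f_k^*v_j,\qquad x^\pm_{kj}:=\tfrac12(x_{kj}\pm y_{kj}).$$
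The matrix $W=G'(B)A$ solves $G(B)W+WG(B)=AB^*+BA^*$. Consequently,
$$R_{ij}=\theta_{ij}Z_{ij}+\theta_{ji}\overline{Z_{ji}},\qquad Z_{ij}:=2\sum_k a_k\,\overline{x_{ki}}\,x^-_{kj}.\tag{4}$$

To express $R$ through $H$, define
$$p_{kj}:=(a_k-b_j)x^+_{kj},\qquad q_{kj}:=(a_k+b_j)x^-_{kj},$$
$$g_j:=b_j\Big(u_j-\sum_ke_kx_{kj}\Big),\qquad h_j:=b_j\Big(v_j-\sum_kf_ky_{kj}\Big).$$
Then $p_{kj}+q_{kj}=a_kx_{kj}-b_jy_{kj}$ and $p_{kj}-q_{kj}=a_ky_{kj}-b_jx_{kj}$. It follows that
$$\|H^*u_j\|^2=\sum_k|p_{kj}+q_{kj}|^2+\|h_j\|^2,\qquad \|Hv_j\|^2=\sum_k|p_{kj}-q_{kj}|^2+\|g_j\|^2,\tag{5}$$
and that
$$\begin{aligned}|p_{kj}-q_{kj}|^2-|p_{kj}+q_{kj}|^2&=(a_k^2-b_j^2)(|y_{kj}|^2-|x_{kj}|^2),\\ \|g_j\|^2-\|h_j\|^2&=b_j^2\sum_k(|y_{kj}|^2-|x_{kj}|^2).\end{aligned}\tag{6}$$

The next representation contains a parameter $\kappa$, which may be chosen separately for each entry.

**Proposition 2.2.** *Fix $i,j$ and $\kappa\in[0,1]$, with $\kappa=1$ if $\max(b_i,b_j)\ge1$. For each $k$, let*
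$$\varphi_i:=1+\frac{(1-\kappa)b_i}{a_k-b_i},\qquad \nu_{ij}:=\frac{\theta_{ij}\varphi_i}{a_k+b_j},\qquad \gamma:=\frac{a_k}{(a_k+b_i)(a_k+b_j)},$$
*where $\varphi_i:=1$ if $\kappa=1$. Define $\varphi_j$ and $\nu_{ji}$ symmetrically. Then $\gamma\le\nu_{ij}+\nu_{ji}$, and*
$$R_{ij}=\sum_kR^k_{ij}+\frac{\kappa}{b_i+b_j}(h_i^*h_j-g_i^*g_j),\tag{7}$$
*where*
$$R^k_{ij}:=2\big(\gamma\,\overline{q_{ki}}q_{kj}+\nu_{ij}\overline{p_{ki}}q_{kj}+\nu_{ji}\overline{q_{ki}}p_{kj}\big).$$
*If $\kappa=\max(b_i,b_j)\le1$, then $\varphi_i\le1+b_i$ and*
$$\sqrt{a_k}\,\nu_{ij}\le\tilde\nu_{ij}:=\theta_{ij}\frac{1+b_i}{1+b_j},\qquad (\tilde\nu_{ij}+\tilde\nu_{ji})^2\le\frac{\tilde\nu_{ij}^2}{\theta_{ij}}+\frac{\tilde\nu_{ji}^2}{\theta_{ji}}\le1.\tag{8}$$

*Proof.* By (4),
$$R_{ij}=2\sum_ka_k\big(\overline{x^-_{ki}}x^-_{kj}+\theta_{ij}\overline{x^+_{ki}}x^-_{kj}+\theta_{ji}\overline{x^-_{ki}}x^+_{kj}\big).$$
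The equality $u_i^*u_j=v_i^*v_j$ gives
$$0=\frac{h_i^*h_j-g_i^*g_j}{b_ib_j}-2\sum_k\big(\overline{x^+_{ki}}x^-_{kj}+\overline{x^-_{ki}}x^+_{kj}\big).$$
Multiplying the second identity by $\kappa\theta_{ij}b_i=\kappa\theta_{ji}b_j$ and adding it to the first yields (7). Since $\varphi_i\ge1$, we have $\nu_{ij}\ge\theta_{ij}\gamma$, and hence $\gamma\le\nu_{ij}+\nu_{ji}$.

Now let $\kappa=\max(b_i,b_j)\le1$. Then $1-\kappa\le a_k-b_i$, so $\varphi_i\le1+b_i$. Also $a_k+b_j\ge\sqrt{a_k}(1+b_j)$. This proves the first inequality in (8), and the second is the Cauchy-Schwarz inequality. With $w_i:=(1+b_i)^2$, the third follows from
$$1-\theta_{ij}\frac{w_i}{w_j}-\theta_{ji}\frac{w_j}{w_i}=\frac{(w_i-w_j)(b_i/w_i-b_j/w_j)}{b_i+b_j}\ge0,$$
since $b/(1+b)^2$ increases on $[0,1]$. □

The constants (3) come from the following scalar inequality.

**Lemma 2.3.** *For every $N\ge1$ there are $\alpha,\beta$ with $\alpha+\beta=c_N$ such that*
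$$\Big(\sum_{i,j=1}^N\max(\xi_i\zeta_j,\xi_j\zeta_i)^2\Big)^{1/2}\le\alpha\|\xi\|^2+\beta\|\zeta-\xi\|^2\qquad\text{for all }\xi,\zeta\in\mathbb R^N_+.\tag{9}$$
*Here $(\alpha,\beta)=(\frac32,\frac12)$ if $N=1$, while $1.533<\alpha<1.62$ and $0.6<\beta<0.644$ if $N\ge2$. Moreover, there are $\xi,\zeta\in\mathbb R_+^N$ with*
$$\|\xi\|=\|\zeta-\xi\|=1,\qquad \sum_{i,j}\big(\xi_{\min(i,j)}\zeta_{\max(i,j)}\big)^2=c_N^2.\tag{10}$$

*Proof.* For $N=1$, the quotient in (3) is $4/(1-e^{-2\ell})$, so $c_1=2$. Inequality (9) reads $(2\xi-\zeta)^2\ge0$, and (10) holds for $\xi=1$, $\zeta=2$.

Let $N\ge2$. The derivative of the quotient in (3) has the sign of $e^\ell-1-2N\sinh(\ell/N)$. This function is strictly convex on $[0,\infty)$, vanishes at $0$, is negative at $\ln3.5$, and is nonnegative at $\ln4$. So the infimum is attained at a point $\ell\in(\ln3.5,\ln4]$ satisfying
$$e^\ell-1=2N\sinh(\ell/N).\tag{11}$$
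For $N=2$ we get $\ell=\ln4$ and $c_2^2=128/27$. The numerator in (3) increases with $N$ to $2\ell$. Hence $128/27\le c_N^2\le2(7/5)^2\ln3.5$, and so $2.177<c_N<2.217$. Set
$$\mu:=(1-e^{-\ell})^{-1}\in[\tfrac43,\tfrac75],\qquad \beta:=\mu/c_N,\qquad \alpha:=c_N-\beta .$$
These numbers lie in the stated ranges.

To prove (9), we may assume that all $\xi_j>0$, that $\|\xi\|=1$, and that $\zeta_j/\xi_j$ is nondecreasing in $j$. Put $t_j:=\mu-\sum_{i\le j}\xi_i^2$ and $T:=\|\zeta-\xi\|^2$. The square of the left side of (9) is
$$\Sigma:=\sum_{i,j}\big(\xi_{\min(i,j)}\zeta_{\max(i,j)}\big)^2=\sum_j(2\mu-t_{j-1}-t_j)\zeta_j^2 .$$
We maximize over each $\zeta_j$, and then use the concavity of $\tanh$ on $[0,\infty)$ and $\ln(t_0/t_N)=\ell$. This gives
$$\Sigma-2\mu(T-1)\le4\mu^2\sum_j\frac{t_{j-1}-t_j}{t_{j-1}+t_j}=4\mu^2\sum_j\tanh\Big(\frac12\ln\frac{t_{j-1}}{t_j}\Big)\le c_N^2.\tag{12}$$
Therefore $\Sigma\le(c_N+\beta(T-1))^2=(\alpha+\beta T)^2$, which is (9).

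Both inequalities in (12) are equalities when $t_j=\mu e^{-j\ell/N}$, $\xi_j^2=t_{j-1}-t_j$ and $\zeta_j=2\mu\xi_j/(t_{j-1}+t_j)$. For this choice, (11) gives
$$\|\zeta\|^2=\frac{\mu^2}{\cosh^2(\ell/2N)}\sum_j\Big(\frac1{t_j}-\frac1{t_{j-1}}\Big)=\frac{\mu(e^\ell-1)}{\cosh^2(\ell/2N)}=4\mu N\tanh\frac{\ell}{2N}=2\xi^T\zeta .$$
Thus $T=1$, and (10) follows. □

For the rest of this section, let $N:=n-r+1$, take $\alpha,\beta$ from Lemma 2.3, and put
$$I:=\{j:b_j\le\tfrac13\},\qquad J:=\{j:b_j>\tfrac13\},\qquad C_j:=\alpha\|H^*u_j\|^2+\beta\|Hv_j\|^2 .$$
Let $C_I$ and $C_J$ be the sums of the $C_j$ over $I$ and $J$. Then
$$C_I+C_J\le c_N\|H\|_F^2.\tag{13}$$
We first dispose of the case in which $B$ has many small singular values.

**Lemma 2.4.** *If $|I|>N$, then $\|R\|_F\le2\|H\|_F^2$.*

*Proof.* Extend $v_1,\dots,v_n$ to an orthonormal basis of $\mathbb F^m$. For $j>n$, put $b_j:=0$, $x_{kj}:=0$ and $y_{kj}:=f_k^*v_j$. In this proof $j$ runs over $1,\dots,m$. The numbers $|x^+_{kj}|^2+|x^-_{kj}|^2$ sum to $1$ over $j$, and to at most $1$ over $k$. Since $|J|\le r-2$, their sum over all $k$ and all $j\notin J$ is at least $2$.

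Let $w:=\sum_{k,j}a_k^2|x^-_{kj}|^2$. By (4) and convexity, $\|R\|_F^2\le2\|Z\|_F^2\le8w$. It is therefore enough to show that $\|H\|_F^2\ge\sqrt{2w}$. Expanding $\|B-A\|_F^2$ gives
$$\|H\|_F^2=\sum_{k,j}a_k(a_k+2b_j)|x^-_{kj}|^2+\sum_j\Big[b_j^2+\sum_ka_k(a_k-2b_j)|x^+_{kj}|^2\Big].$$
Each bracket is nonnegative, because $a_k(a_k-2b_j)\ge-b_j^2$. So $\|H\|_F^2\ge w$, which suffices if $w\ge2$.

Otherwise let $d:=2-w>0$ and $b:=\max_{j\in I}b_j\le\frac13$. For $j\notin J$ we have $a_k(a_k-2b_j)\ge1-2b$, and $\sum_k\sum_{j\notin J}|x^+_{kj}|^2\ge d$. Using $b^2\ge bd/2-d^2/16$, we obtain
$$\|H\|_F^2\ge w+(1-2b)d+b^2=2-2bd+b^2\ge2-\frac d2-\frac{d^2}{16}\ge\sqrt{4-2d}=\sqrt{2w}.\qquad□$$

**Lemma 2.5.** *Let $\Delta:=\sum_{j\in I}\|h_j\|^2$. If $|I|\le N$, then $\|(R_{ij})_{i,j\in I}\|_F\le C_I-\Delta$.*

*Proof.* For $i,j\in I$, put $s:=b_i+b_j\le1$ and apply Proposition 2.2 with $\kappa=s/2$. The coefficients $\nu_{ij},\nu_{ji}$ decrease in $a_k$. Evaluating them at $a_k=1$, with $\delta:=b_i-b_j$ and $w:=1-b_ib_j$, gives
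$$\nu_{ij}+\nu_{ji}\le\frac{w-\delta/s}{2(w-\delta)}+\frac{w+\delta/s}{2(w+\delta)}=\frac{w^2-\delta^2/s}{w^2-\delta^2}\le1 .$$

Fix $k$ and omit it from the subscripts. Let $\rho:=(\alpha-\beta)/(\alpha+\beta)\in[0,\frac12]$ and $p_j':=p_j+\rho q_j$. Writing $R^k_{ij}$ in terms of $p'$ and $q$ replaces $\gamma$ by $\gamma-\rho(\nu_{ij}+\nu_{ji})$, whose absolute value is at most $(1-\rho)(\nu_{ij}+\nu_{ji})$. Set
$$\xi_j:=|p_j'|+(1-\rho)|q_j|,\qquad \zeta_j:=2|q_j| .$$
Then
$$|R^k_{ij}|\le\nu_{ij}\xi_i\zeta_j+\nu_{ji}\xi_j\zeta_i\le\max(\xi_i\zeta_j,\xi_j\zeta_i).$$
Because $\alpha(1-\rho)=\beta(1+\rho)$, the mixed terms in $p'_j$ and $q_j$ cancel on each side of the identity
$$\alpha\xi_j^2+\beta(\zeta_j-\xi_j)^2=\alpha|p_j+q_j|^2+\beta|p_j-q_j|^2 .$$
By (9), the norm of $(R^k_{ij})_{i,j\in I}$ is at most the sum of these quantities over $j\in I$.

The last term of (7) contributes a matrix of norm at most $\frac12\sum_{j\in I}(\|g_j\|^2+\|h_j\|^2)$. The lemma now follows from the triangle inequality, (5), $\beta\ge\frac12$ and $\alpha\ge\frac32$. □

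**Lemma 2.6.** *Suppose that $i\in J$ and $b_j\le b_i$. If $N=1$, then $|R_{ij}|^2\le C_iC_j$. If $N\ge2$, then*
$$|R_{ij}|^2\le0.98\,C_i\,\big(0.98\,C_j+0.3\|h_j\|^2\big),$$
*and the term $0.3\|h_j\|^2$ can be omitted when $j\in J$.*

*Proof.* Apply Proposition 2.2 with $\kappa=\min(1,b_i)$, so that $\kappa/(b_i+b_j)\le1/(1+b_j)$. Let $\gamma':=\gamma-\frac12(\nu_{ij}+\nu_{ji})$. We claim that, for every $k$,
$$\nu_{ij}^2+\nu_{ji}^2\le\tfrac9{16},\qquad|\gamma'|\le\tfrac38.\tag{14}$$
In all cases $\gamma'\le\gamma/2\le1/(2+2b_i)\le\frac38$. If $b_i\ge1$, then $\nu_{ij}\le b_j/(1+b_j)^2\le\frac14$ and $\nu_{ji}\le\frac12$, and (14) follows.

Let $b_i<1$. By (8), $\tilde\nu_{ij}+\tilde\nu_{ji}\le1$. Also $\tilde\nu_{ij}\le\frac12$, which is equivalent to $(b_i-b_j)(1-b_j)\ge0$. Since $\theta_{ji}(1+b_j)=1-\theta_{ij}(1-b_i)$ and $0\le\theta_{ij}\le\frac12$,
$$\tilde\nu_{ij}+4\tilde\nu_{ji}\le\frac{4+\theta_{ij}(b_i^2+6b_i-3)}{1+b_i}\le\max\Big(\frac4{1+b_i},\frac{b_i+5}2\Big)\le3 .$$
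So $(\nu_{ij},\nu_{ji})$ lies in the polygon with vertices $(0,0)$, $(\frac12,0)$, $(\frac12,\frac12)$, $(\frac13,\frac23)$, $(0,\frac34)$. This gives the first part of (14). Furthermore, $\nu_{ji}\le\theta_{ji}(1+b_j)/(a_k+b_i)\le1/(a_k+b_i)\le2\gamma$. Hence $-\gamma'\le\nu_{ij}/2\le\frac14$, and (14) is proved.

Put
$$E_{kj}:=\tfrac32|p_{kj}+q_{kj}|^2+\tfrac12|p_{kj}-q_{kj}|^2=2|p_{kj}+\tfrac12q_{kj}|^2+\tfrac32|q_{kj}|^2,\qquad E_j:=\sum_kE_{kj}.$$
In the variables $\sqrt2(p+\frac12q)$ and $\sqrt{3/2}\,q$, the form $R^k_{ij}$ has the coefficients $\frac43\gamma'$, $\frac2{\sqrt3}\nu_{ij}$ and $\frac2{\sqrt3}\nu_{ji}$. By (14), their squares sum to at most $1$. Thus $|R^k_{ij}|^2\le E_{ki}E_{kj}$, and
$$|R_{ij}|\le\sqrt{E_iE_j}+\frac{\|g_i\|\|g_j\|+\|h_i\|\|h_j\|}{1+b_j}.\tag{15}$$
If $N=1$, then $r=n$, all $g_j$ vanish, and $C_j=E_j+\frac32\|h_j\|^2$. The assertion follows from (15).

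For $N\ge2$, let $D_j:=\frac32\|H^*u_j\|^2+\frac7{12}\|Hv_j\|^2$. Then $D_j\le0.98\,C_j$ by Lemma 2.3, and by (5),
$$D_j=E_j+\tfrac1{12}\sum_k|p_{kj}-q_{kj}|^2+\tfrac7{12}\|g_j\|^2+\tfrac32\|h_j\|^2.$$
The Cauchy-Schwarz inequality applied to (15) gives
$$|R_{ij}|^2\le D_i\Big(E_j+\big(\tfrac7{12}+\varepsilon\big)\|g_j\|^2+\tfrac23\|h_j\|^2\Big),\qquad\varepsilon:=\max\Big(0,\frac{12}{7(1+b_j)^2}-\frac7{12}\Big).$$
If $\varepsilon>0$, then $b_j<1$, and (6) implies
$$\|g_j\|^2\le\|h_j\|^2+\frac{b_j^2}{1-b_j^2}\sum_k|p_{kj}-q_{kj}|^2 .$$
In this case $\varepsilon b_j^2/(1-b_j^2)\le\frac1{12}$. Indeed, that inequality is equivalent to
$$\tfrac{144}7\le7+(6b_j^2+b_j^{-2})+(12b_j+2b_j^{-1}),$$
and the right side is at least $7+6\sqrt6>21$. Whether or not $\varepsilon>0$, we conclude that
$$|R_{ij}|^2\le D_i\big(D_j+(\varepsilon-\tfrac56)\|h_j\|^2\big).$$
Finally, $\varepsilon-\frac56\le\frac{25}{84}<0.3$, and $\varepsilon<\frac56$ when $b_j>\frac13$. □

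We can now prove the main theorem.

**Theorem 2.7.** *Let $A\in\mathcal M_{n,m}$, $n\le m$, have rank $r\ge1$. Then*
$$\|G(A+H)-G(A)-VH\|_F\le\frac{c_{n-r+1}}{\sigma(A)}\,\|H\|_F^2$$
*for all $H\in\mathcal M_{n,m}$ and all $V\in\partial G(A+H)$. For each such $A$ the constant is the best possible, that is, $\omega(G,A)=c_{n-r+1}/\sigma(A)$.*

*Proof.* Assume $\sigma(A)=1$. By Lemma 2.1, the inequality amounts to $\|R\|_F\le c_N\|H\|_F^2$. If $|I|>N$, this follows from Lemma 2.4, since $c_N\ge2$.

Let $|I|\le N$. By (13), it suffices to prove $\|R\|_F\le C_I+C_J$. For $N=1$, this is immediate from Lemmas 2.5 and 2.6. For $N\ge2$, those lemmas give
$$\|R\|_F^2\le(C_I-\Delta)^2+1.96\,C_J(0.98\,C_I+0.3\Delta)+0.98^2C_J^2 .$$
Since $C_I\ge\frac32\Delta$, it follows that
$$(C_I+C_J)^2-\|R\|_F^2\ge2\Delta^2-0.4692\,\Delta C_J+0.0396\,C_J^2 .$$
The right side is nonnegative, because $0.4692^2<8\cdot0.0396$.

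It remains to prove sharpness. Take $\xi,\zeta$ as in (10), and let $D$ be the diagonal matrix of the $r-1$ largest singular values of $A$. The modulus is unchanged when $A$ is multiplied on either side by a unitary matrix. So we may take
$$A=\begin{bmatrix}D&0&0\\0&\xi(\xi-\zeta)^T&0\end{bmatrix},\qquad B=\begin{bmatrix}D&0&0\\0&\operatorname{diag}(t^N,\dots,t^2,t)&0\end{bmatrix},\qquad t>0.$$
With the standard basis vectors as $u_j$ and $v_j$, the matrix $Z$ in (4) is $0\oplus\xi\zeta^T$. As $t\downarrow0$, we have $\theta_{ij}\to1$ for $i<j$ within the second block. By (4) and (10), $\|R\|_F\to c_N$, while $\|B-A\|_F\to1$. □

## 3. The FB Functions Associated with the SDC and the SOC

For $d\ge1$, let $\chi$ be the restriction of $G$ to block rows with Hermitian blocks:
$$\chi(A):=\sqrt{X_1^2+\dots+X_d^2},\qquad A=[X_1\ \cdots\ X_d],\quad X_l\in\mathcal S^n .$$
We keep the notation of Section 2, with $\sigma(A)=1$ and with $B=[Y_1\ \cdots\ Y_d]$ of full row rank, $Y_l\in\mathcal S^n$. Put $\tau_{kj}:=b_j/a_k$.

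The symmetry of the blocks enters the upper bound only through the next lemma. Its proof uses the classical method of interpolating quadratic norms (see [7]).

**Lemma 3.1.** *For every $t>0$,*
$$\sum_{k,j}\frac{\tau_{kj}}{t+\tau_{kj}}\big(|p_{kj}-q_{kj}|^2-|p_{kj}+q_{kj}|^2\big)+\sum_j\big(\|g_j\|^2-\|h_j\|^2\big)\le0 .$$

*Proof.* Let $a:=\operatorname{diag}(a_k)$, $b:=\operatorname{diag}(b_j)$, $\hat X_l:=(e_k^*X_le_{k'})_{k,k'}$ and $\hat Y_l:=(u_j^*Y_lu_{j'})_{j,j'}$. Each $X_l$ is Hermitian and vanishes on the kernel of $A^*$, so it is supported on the span of the $e_k$. Hence $\sum_l\hat X_l^2=a^2$, and likewise $\sum_l\hat Y_l^2=b^2$.

Consider the real linear map on $r\times n$ matrices given by
$$\mathcal T(M):=\sum_la^{-1}\hat X_lM\hat Y_lb^{-1}.$$
It sends $(x_{kj})$ to $(y_{kj})$, because $y_{kj}=e_k^*AB^*u_j/(a_kb_j)$. The block column with blocks $\hat Y_lb^{-1}$ and the block row with blocks $a^{-1}\hat X_l$ both have operator norm $1$. Therefore
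$$\|a\mathcal T(M)\|_F^2\le\sum_l\|\hat X_lM\|_F^2=\|aM\|_F^2,\qquad\|\mathcal T(M)b\|_F^2\le\sum_l\|M\hat Y_l\|_F^2=\|Mb\|_F^2 .$$
It follows that, for every $\lambda>0$, the map $\mathcal T$ does not increase
$$\min_{M'+M''=M}\big(\|aM'\|_F^2+\lambda^{-2}\|M''b\|_F^2\big)=\sum_{k,j}\frac{a_k^2b_j^2}{b_j^2+\lambda^2a_k^2}|M_{kj}|^2 .$$
Apply this to $M=(x_{kj})$ and integrate, using the elementary formula
$$\frac{2t}\pi\int_0^\infty\frac{a_k^2b_j^2}{b_j^2+\lambda^2a_k^2}\cdot\frac{1+\lambda^2}{t^2+\lambda^2}\,d\lambda=\frac{a_kb_j(a_k+tb_j)}{ta_k+b_j}=\frac{\tau_{kj}}{t+\tau_{kj}}(a_k^2-b_j^2)+b_j^2 .$$
By (6), the result is the stated inequality. □

**Theorem 3.2.** *If $A=[X_1\ \cdots\ X_d]\ne0$ has Hermitian blocks, then $\omega(\chi,A)\le2/\sigma(A)$. Equality holds if the blocks commute.*

*Proof.* Assume $\sigma(A)=1$. The rank deficient block rows form a null set in $(\mathcal S^n)^d$. So by Lemma 2.1, we must show that $\|R\|_F\le2\|H\|_F^2$. Put
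$$\hat b_j:=\min(1,b_j),\qquad\hat\theta_{ij}:=\hat b_j/(\hat b_i+\hat b_j).$$
Apply Proposition 2.2 to every entry with $\kappa=\max(\hat b_i,\hat b_j)$, and let $R^0_{ij}:=\sum_kR^k_{ij}$. Since $\kappa\le b_i+b_j$,
$$\|R\|_F\le\|R^0\|_F+\sum_j(\|g_j\|^2+\|h_j\|^2).\tag{16}$$

First, we bound the entries of $R^0$. With $t_i:=a_k/((a_k+b_i)\varphi_i)$ we have $\nu_{ij}t_i=\theta_{ij}\gamma$, so
$$R^k_{ij}=2\nu_{ij}\overline{(p_{ki}+t_iq_{ki})}\,q_{kj}+2\nu_{ji}\overline{q_{ki}}\,(p_{kj}+t_jq_{kj}).$$
Here $0<t_j<1$ and $t_j\ge(a_k-b_j)/(a_k+b_j)$, so $(1-t_j)/(1+t_j)\le\min(1,\tau_{kj})$. For $0<t<1$, the Cauchy-Schwarz inequality gives
$$|p+tq|^2=|t(p+q)+(1-t)p|^2\le|p+q|^2+\frac{1-t}{1+t}|p|^2 .$$
Define $\zeta_{kj}:=2|q_{kj}|/\sqrt{a_k}$, and define $\xi_{kj}\ge0$ by
$$\xi_{kj}^2:=\begin{cases}|p_{kj}+q_{kj}|^2+\tau_{kj}|p_{kj}|^2,&b_j\le1,\\[2pt]\frac12\big|p_{kj}+\frac{a_k}{a_k+b_j}q_{kj}\big|^2,&b_j>1.\end{cases}$$
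Then
$$\xi_{kj}^2\le|p_{kj}+q_{kj}|^2+\min(1,\tau_{kj})|p_{kj}|^2,\qquad\text{and}\qquad\xi_{kj}^2\le|p_{kj}|^2+|q_{kj}|^2\ \text{ if }b_j>1.\tag{17}$$
Moreover, $|R^k_{ij}|\le U_{ij}\xi_{ki}\zeta_{kj}+U_{ji}\xi_{kj}\zeta_{ki}$, where $U_{ij}:=\max_k\sqrt{a_k}\,\nu_{ij}$ if $b_i\le1$, and $U_{ij}:=\max_k\sqrt{2a_k}\,\nu_{ij}$ if $b_i>1$. We claim that
$$U_{ij}^2/\hat\theta_{ij}+U_{ji}^2/\hat\theta_{ji}\le1.\tag{18}$$
If $b_i,b_j\le1$, this follows from (8). In the other cases $\kappa=1$, and we use $\sqrt{a_k}/(a_k+b)\le1/(2\sqrt b)$. If $b_i,b_j>1$, the left side of (18) is at most $1/(b_i+b_j)$. If $b_i>1\ge b_j$, then $U_{ij}\le\sqrt2\,b_j/(1+b_j)^2$ and $U_{ji}\le\frac12$, so the left side is at most
$$\frac{2b_j}{(1+b_j)^3}+\frac{1+b_j}4\le1.$$
This proves (18).

Let $P_j:=\sum_k\xi_{kj}^2$ and $Q_j:=\sum_k\zeta_{kj}^2$. By (18) and the Cauchy-Schwarz inequality,
$$|R^0_{ij}|^2\le\hat\theta_{ij}P_iQ_j+\hat\theta_{ji}P_jQ_i.\tag{19}$$

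Second, we sum these bounds. Let $P:=\sum_iP_i$, write $P_i=\lambda_iP$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$, and define
$$\psi(\tau):=\sum_i\lambda_i\frac{\tau}{\hat b_i+\tau},\qquad\tau>0 .$$
The function $\psi$ is increasing, $\psi(\tau)/\tau$ is decreasing, and $\tau/(1+\tau)\le\psi(\tau)\le1$. Since $\hat\theta_{ij}+\hat\theta_{ji}=1$, we have $\sum_j\psi(\hat b_j)P_j=P/2$. By (19), $\|R^0\|_F^2\le2P\sum_j\psi(\hat b_j)Q_j$, and hence
$$\|R^0\|_F\le P+\frac12\sum_j\psi(\hat b_j)Q_j=2\sum_{k,j}\Big[(1-\psi(\hat b_j))\,\xi_{kj}^2+\frac{\psi(\hat b_j)}{a_k}|q_{kj}|^2\Big].\tag{20}$$

Omitting the subscripts, we claim that each bracket in (20) is at most
$$(1-\psi(\tau))|p+q|^2+\psi(\tau)(|p|^2+|q|^2).\tag{21}$$
If $\tau\le1$, then $\tau\le\hat b\le a\tau$, so $\psi(\tau)\le\psi(\hat b)\le a\psi(\tau)$. The claim follows from (17) and $(1-\psi(\tau))\tau\le\psi(\tau)$.

If $\tau>1$, then $b>1$ and $\hat b=1$. Write $1-\psi(1)=(1-\psi(\tau))+(\psi(\tau)-\psi(1))$, and apply the two bounds in (17) to the respective parts. The bracket is then at most
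$$(1-\psi(\tau))|p+q|^2+(1-\psi(1))|p|^2+\psi(\tau)|q|^2 .$$
The claim follows, since $1-\psi(1)\le\frac12\le\psi(\tau)$.

Twice the expression (21) equals $2|p+q|^2+\psi(\tau)(|p-q|^2-|p+q|^2)$. Combining (16), (20) and (5), we obtain
$$\|R\|_F\le2\|H\|_F^2+\sum_{k,j}\psi(\tau_{kj})\big(|p_{kj}-q_{kj}|^2-|p_{kj}+q_{kj}|^2\big)+\sum_j\big(\|g_j\|^2-\|h_j\|^2\big).$$
Averaging Lemma 3.1 over $t=\hat b_i$ with weights $\lambda_i$ shows that the last two sums together are nonpositive. This proves the upper bound.

Finally, suppose that the blocks commute. After a unitary similarity they are real and diagonal. Let $z_j\in\mathbb R^d$ list their $j$th diagonal entries, and choose $j_0$ with $\|z_{j_0}\|=\sigma(A)=1$. For $t>0$, form $B$ by replacing $z_{j_0}$ with $-tz_{j_0}$, and each $z_j=0$ with a vector of length $t$. Then $B$ has full row rank, and the only nonzero entry of $R$ is a diagonal entry equal to $2$. Since $\|B-A\|_F\to1$ as $t\downarrow0$, we get $\omega(\chi,A)\ge2$. □

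The linear part of $\Phi$ does not affect (1). A complementary pair commutes and satisfies $\sqrt{X^2+Y^2}=X+Y$. So the case $d=2$ gives the following result.

**Corollary 3.3.** *Let $(X,Y)\in\mathcal S^n\times\mathcal S^n$ be nonzero, and let $\sigma$ be the smallest positive eigenvalue of $\sqrt{X^2+Y^2}$. Then $\omega(\Phi,(X,Y))\le2/\sigma$, with equality if $XY=YX$. In particular, at a nonzero complementary pair the modulus is exactly $2$ divided by the smallest positive eigenvalue of $X+Y$.*

For example, let a square system $\Psi(z)=0$ in $z=(X,Y)$ consist of $\Phi(X,Y)=0$ and affine equations. Let $\bar z\neq0$ be a solution, with $\sigma$ as in Corollary 3.3. From any point $z$, a Newton step $z^+=z-W^{-1}\Psi(z)$ with an invertible $W\in\partial\Psi(z)$ satisfies
$$\|z^+-\bar z\|\le\frac2\sigma\,\|W^{-1}\|\,\|z-\bar z\|^2 .$$

We turn to the SOC $\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:x_1\ge\|x_2\|\}$, $n\ge2$. The Jordan square of $x$ is $x^2:=(\|x\|^2,2x_1x_2)$, and the spectral values of $x$ are $x_1\pm\|x_2\|$. Every element of $\mathcal K^n$ has a unique square root in $\mathcal K^n$. The FB function
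$$\phi(x,y):=x+y-\sqrt{x^2+y^2}$$
vanishes exactly at the complementary pairs, that is, when $x,y\in\mathcal K^n$ and $x^Ty=0$ [9]. It is Lipschitz, and it is continuously differentiable wherever $x^2+y^2$ is interior to $\mathcal K^n$ [13, Corollary 3.3].

**Corollary 3.4.** *Let $(x,y)\in\mathbb R^n\times\mathbb R^n$ be nonzero, and let $\sigma$ be the smallest positive spectral value of $\sqrt{x^2+y^2}$. In the Euclidean norm, $\omega(\phi,(x,y))\le2\sqrt2/\sigma$. Equality holds if $x_2$ and $y_2$ are linearly dependent, and in particular at every nonzero complementary pair.*

*Proof.* By Lemma 2.1, it suffices to bound the remainder at pairs $(x',y')$ for which $x'^2+y'^2$ is interior to $\mathcal K^n$. The vectors $x_2,y_2,x_2',y_2'$ span a space $L$ of dimension at most four. The space $\mathbb R\times L$ is closed under squares and square roots, so the remainder can be computed there.

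Embed $L$ linearly and isometrically in $\mathbb R\times\mathbb H$, where $\mathbb H$ denotes the quaternions, and consider the linear map
$$(z_1,(s,w))\longmapsto\begin{bmatrix}z_1+s&w\\\bar w&z_1-s\end{bmatrix}.$$
It preserves squares and takes spectral values to eigenvalues, so it also preserves square roots. It multiplies norms by $\sqrt2$. Theorem 3.2 with $\mathbb F=\mathbb H$ therefore gives the bound $2\sqrt2/\sigma$.

If $x_2$ and $y_2$ lie on a line $L$ through the origin, the same map with $w=0$ identifies $\mathbb R\times L$ with the real diagonal $2\times2$ matrices. The diagonal perturbations in the proof of Theorem 3.2 then give equality. A nonzero complementary pair satisfies $y_1x_2+x_1y_2=0$ with $(x_1,y_1)\ne0$, so it is of this type. □
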